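\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Bv}{\mathbf{B}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\muv}{\boldsymbol{\mu}}
\allowdisplaybreaks

\title{An Elementary Capacity Outer Bound for Wiener Phase Noise
Channels with Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barletta--Rini outer bound on the capacity of the oversampled
Wiener phase noise channel is given a short proof. A change of
variables involving one uniform dither reduces the problem to parallel
Gaussian channels, so that no Fisher information or I-MMSE relation is
needed. As originally printed, the bound fails when a parameter $J$
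appearing in it is very small. It is proved here, with its original
constants, for $J\ge 1/36$, and with $1/36$ in place of $J$ otherwise.
For fixed phase noise variance and an oversampling factor growing with
the power as $P^\alpha$, the capacity pre-log
$\min\{(1+\alpha)/2,\,3/4\}$ is also recovered.
\end{abstract}

\section{Introduction}

The phase of a free-running oscillator drifts during each transmitted
symbol. A receiver that takes several samples per symbol can follow
part of this drift, but shorter samples are noisier. The oversampled
Wiener phase noise (OWPN) channel models this trade-off. Barletta and
Rini~\cite{BR17} bounded its capacity from above and concluded that,
for a given oscillator, no sampling rate yields a pre-log above $3/4$.
Here we derive their bound from the chain rule and the maximum-entropy
properties of the uniform and Gaussian laws.

\subsubsection*{State of the Art}
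Work on the \emph{continuous-time} channel goes back to~\cite{FV88},
and the passage to sampled models is described in~\cite{GK15}.

For the \emph{discrete-time} channel with one sample per symbol, the
pre-log is $1/2$~\cite{Lap02} and capacity is known up to an additive
constant~\cite{BRgap}.

For the \emph{oversampled} channel, Ghozlan and Kramer~\cite{GK14}
achieve pre-log $3/4$ with order $\sqrt P$ samples per symbol, where
$P$ is the power. Barletta and Kramer~\cite{BK15} show that $P^\alpha$
samples give at most $(1+\alpha)/2$. The bound of~\cite{BR17} removes
the gap left for $\alpha>1/2$. Its proof first reduces to circularly
symmetric inputs and separates amplitude from phase. The amplitude is
handled by an entropy estimate for non-central chi-square variables
from~\cite{BRgap}. The phase is handled by the I-MMSE
relation~\cite{GSV05}, the Bayesian Cram\'er--Rao inequality and a
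recursion for the Fisher information~\cite{TMN98}. The extended
paper~\cite{BR20} treats the phase with the same tools. General bounds
on mutual information by Fisher information, such as those
in~\cite{GLMM24}, offer a substitute for the I-MMSE step, but still
leave the Fisher information and the amplitude to be dealt with.

\subsubsection*{Contribution}
We obtain the following.

\smallskip\noindent
$\bullet$ \textbf{Sec.~\ref{sec:outer} -- Capacity outer bound:}
We write the output for one symbol as a function of a dithered input
phase and of the outputs of parallel Gaussian channels. The only
computation left is a geometric series. The resulting bound holds for
all parameters. It implies the bound of~\cite{BR17} once a floor is
placed on the quantity $J$ in \eqref{eq:J}, and we show that a floor is
necessary.

\smallskip\noindent
$\bullet$ \textbf{Sec.~\ref{sec:dof} -- Degrees of freedom:}
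For fixed phase noise variance, the pre-log converse follows at once
for every $\alpha\ge0$. For completeness we also prove the matching
inner bound, by adapting the scheme of~\cite{GK14}.

\smallskip
Several ingredients have precedents. The reduction to one symbol
through the last phase sample follows \cite{Lap02,BK15}, and $J$ comes
from~\cite{BR17}. Bounding mutual information through a coarse version
of the input is a familiar device in statistics~\cite{YB99}. Sharing a
phase shift between signal and noise, in optimized proportions, is the
idea of the variational bound of~\cite{EDZM12} in quantum metrology.
Spreading a rotation over many sites at a quadratic cost is the
spin-wave argument of statistical mechanics~\cite{Pf81}.

\subsubsection*{Paper Organization}
Sec.~\ref{sec:model} fixes the model and Sec.~\ref{sec:known} recalls
the statement to be proved. The whole proof of the outer bound is in
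Sec.~\ref{sec:outer}. Sec.~\ref{sec:dof} treats the high-power limit,
and Sec.~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

We use the model of~\cite{BR17}, with the samples numbered from one.
Fix $P>0$, $\sigma^2>0$ and an integer $L\ge1$. The inputs
$X_1,\dots,X_M\in\mathbb C$ produce the outputs
\begin{equation}\label{eq:model}
Y_k=X_{\lceil k/L\rceil}e^{j\Theta_k}+W_k,\qquad
\Theta_k=\Theta_{k-1}+N_k,
\end{equation}
for $1\le k\le ML$. Here $\Theta_0$ is uniform on $[0,2\pi)$,
$N_k\sim\mathcal N(0,\sigma^2/L)$, and $W_k\sim\mathcal{CN}(0,2)$ has
independent standard Gaussian real and imaginary parts. These variables
are mutually independent and independent of the input. The input
satisfies $\E|X_m|^2\le P/L$ for each $m$.

Let $\Yv_m$ collect the $L$ samples of symbol $m$. The capacity is
\begin{equation}
\Ccal(P,\sigma^2,L)=\lim_{M\to\infty}\frac1M\sup I(X_1^M;\Yv_1^M),
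\end{equation}
with the supremum taken over admissible input laws. Our bounds apply
equally to the upper and the lower limit. For fixed $\sigma^2$, the
generalized degrees of freedom (GDoF) are
\begin{equation}
D(\alpha)=\lim_{P\to\infty}
\frac{\Ccal(P,\sigma^2,\lfloor P^\alpha\rfloor)}{\log P}.
\end{equation}
Logarithms are natural. We abbreviate $s=P/L$ and $c=L/\sigma^2$, and
set
\begin{equation}\label{eq:J}
J=\frac{P}{2L}\left(\sqrt{1+\frac{4L^2}{\sigma^2P}}-1\right).
\end{equation}
Equivalently, $J$ is the positive root of
\begin{equation}\label{eq:quad}
J(J+s)=sc.
\end{equation}

\section{Known Results}
\label{sec:known}

The main theorem of \cite[Sec.~IV]{BR17} asserts that
\begin{align}
\Ccal&\le\frac12\log\Big(1+\frac P2\Big)+\log(2\pi)+\frac12\log(2J)
\nonumber\\
&=\frac12\log(2+P)+\log(2\pi)+\frac12\log J.\label{eq:BR}
\end{align}
No condition on $J$ is stated there, but one is needed. Fix any value
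$0<J<1/(8\pi^2)\approx1/79$, and realize it with $L=1$ and
$\sigma^2=P/(J(J+P))$. As $P\to0$, the right side of \eqref{eq:BR}
tends to $\frac12\log(8\pi^2J)<0$, whereas $\Ccal\ge0$.

The cause is the estimate $\frac12\log(2\pi J/e)$ used in~\cite{BR17}
for the rate carried by the phase, which is negative for
$J<e/(2\pi)\approx0.43$. Taking its positive part amounts to replacing
$J$ by $\max\{J,e/(2\pi)\}$ in \eqref{eq:BR}. We prove the stronger
statement with $\max\{J,1/36\}$.

We rely on the textbook bound for parallel Gaussian channels
\cite[Ch.~9]{CT06}. Let $\muv\in\mathbb R^d$ be a square-integrable
random vector with coordinates $\mu_i$ in some fixed orthonormal basis,
and let $\Gv$ be an independent standard Gaussian vector. Then
\begin{equation}\label{eq:gauss}
I(\muv;\muv+\Gv)\le\sum_{i=1}^d\frac12\log\big(1+\E\mu_i^2\big),
\end{equation}
because entropy is subadditive and, for a given second moment, is
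largest for a Gaussian.

\section{Outer Bound}
\label{sec:outer}

\begin{thm}\label{th:main}
\textbf{Capacity outer bound.}
For all $P>0$, $\sigma^2>0$, $L\ge1$ and $0<t\le\pi$,
\begin{equation}\label{eq:main}
\Ccal\le\frac12\log(1+P)+\log\frac\pi t+\frac{Jt^2}6 .
\end{equation}
In particular, with $\bar J=\max\{J,1/36\}$,
\begin{equation}\label{eq:main2}
\Ccal\le\frac12\log(1+P)+\log(2\pi)+\frac12\log\bar J,
\end{equation}
so that \eqref{eq:BR} holds whenever $J\ge1/36$.
\end{thm}

\begin{IEEEproof}
\emph{1) One symbol.}
The block $\Yv_m$ is a function of $S_m=X_me^{j\Theta_{(m-1)L}}$ and of
noise independent of $(S_m,X_1^M,\Yv_1^{m-1})$. By the chain rule and
data processing,
\[
I(X_1^M;\Yv_1^M)\le\sum_m I(X_1^M,\Yv_1^{m-1};\Yv_m)
\le\sum_m I(S_m;\Yv_m).
\]
It therefore suffices to bound $I(S;\Yv)$ for the channel
\[
Y_\ell=Re^{j(\Phi+N_1+\dots+N_\ell)}+W_\ell,\qquad 1\le\ell\le L,
\]
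where $S=Re^{j\Phi}$ has any law with $\E R^2\le s$.

\smallskip
\emph{2) Change of variables.}
Let $V$ be uniform on $[-t,t]$ and independent of everything else, and
let $\rho=J/(J+s)\in(0,1)$. Define
\begin{align*}
A&=\Phi+V \pmod{2\pi},\\
B_\ell&=N_\ell-(\rho^{\ell-1}-\rho^\ell)V,\\
Z_\ell&=Y_\ell\,e^{-j(A+B_1+\dots+B_\ell)}.
\end{align*}
The multiples of $V$ in the last exponent telescope, and so
\[
Z_\ell=Re^{-j\rho^\ell V}+W'_\ell ,
\]
where $W'_\ell$ is $W_\ell$ rotated by an angle determined by
$(S,V,N_1^L)$. By circular symmetry, the $W'_\ell$ are i.i.d.\
$\mathcal{CN}(0,2)$ and independent of $(S,V,N_1^L)$.

Since $\Yv$ is a function of $(A,\Bv,\Zv)$, and $A$ is a function of
$(S,V)$,
\begin{align}
I(S;\Yv)&\le I(S;A)+I(S;\Bv,\Zv\mid A)\nonumber\\
&\le\log\frac\pi t+I(S,V;\Bv,\Zv).\label{eq:split}
\end{align}
Here we used $h(A)\le\log(2\pi)$ and $h(A|S)=\log(2t)$, the latter
because $t\le\pi$.

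\smallskip
\emph{3) Gaussian channels.}
Regard $(\sqrt c\,\Bv,\Zv)$ as a vector in
$\mathbb R^L\times\mathbb C^L=\mathbb R^{3L}$. It equals $\muv+\Gv$,
where $\Gv$ is standard Gaussian and independent of $(S,V)$, and
\[
\muv=\Big(\big(-\sqrt c\,(1-\rho)\rho^{\ell-1}V\big)_{\ell=1}^L,\
\big(Re^{-j\rho^\ell V}\big)_{\ell=1}^L\Big).
\]
Thus $I(S,V;\Bv,\Zv)=I(\muv;\muv+\Gv)$. Consider the unit vector
$\uv=(\mathbf 0,\mathbf 1)/\sqrt L\in\mathbb R^L\times\mathbb C^L$.
The coordinate of $\muv$ along $\uv$ has modulus at most $\sqrt LR$,
hence power at most $P$. As $|e^{jx}-1|\le|x|$, the total power
orthogonal to $\uv$ is at most
\begin{align}
\E\|\muv-\sqrt LR\,\uv\|^2
&\le\E V^2\sum_{\ell\ge1}\big(c(1-\rho)^2+s\rho^2\big)\rho^{2\ell-2}
\nonumber\\
&=\frac{t^2}3\cdot\frac{c(1-\rho)^2+s\rho^2}{1-\rho^2}
=\frac{Jt^2}3.\label{eq:energy}
\end{align}
The last equality uses $s\rho=J(1-\rho)$, by the choice of $\rho$, and
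$c(1-\rho)=J$, by \eqref{eq:quad}.

Apply \eqref{eq:gauss} in a basis containing $\uv$, and use
$\log(1+x)\le x$ in all the other directions. This gives
\[
I(S,V;\Bv,\Zv)\le\frac12\log(1+P)+\frac{Jt^2}6,
\]
which together with \eqref{eq:split} proves \eqref{eq:main}.

Finally, take $t=\pi/(6\sqrt{\bar J})\le\pi$. The last two terms of
\eqref{eq:main} then sum to at most
$\frac12\log\bar J+\log6+\pi^2/216$. Since
$\pi^2/216<0.046<\log(\pi/3)$, we obtain \eqref{eq:main2}.
\end{IEEEproof}

\smallskip
This choice of $t$ serves only to match the constant in \eqref{eq:BR}.
For $J\ge3/\pi^2$, the best choice is $t=\sqrt{3/J}$. It gives
\[
\Ccal\le\frac12\log(1+P)+\frac12\log\frac{\pi^2eJ}3,
\]
which improves on \eqref{eq:BR} by more than
$\frac12\log(12/e)\approx0.74$ nats.

\section{Degrees of Freedom Analysis}
\label{sec:dof}

We now recover the GDoF formula of~\cite{BR17}. For achievability, that
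paper cites \cite{GK14,BK15}, which concern $\alpha\le1$, and remarks
that the result extends to larger $\alpha$. We include an argument for
all $\alpha$, which applies the two statistics of~\cite{GK14} to sums
of consecutive samples.

\begin{lem}\label{lem:dof}
Fix $\sigma^2>0$. Uniformly in $P\ge1$ and $L\ge1$,
\[
\Ccal=\frac12\log P+\frac12\log\min\{L,\sqrt P\}+O(1).
\]
Hence $D(\alpha)=\min\{(1+\alpha)/2,\,3/4\}$ for all $\alpha\ge0$.
\end{lem}

\begin{IEEEproof}
Implied constants depend only on $\sigma^2$.

\emph{Converse.} By \eqref{eq:quad}, $J\le c=L/\sigma^2$ and
$J\le\sqrt{sc}=\sqrt P/\sigma$. Insert these in \eqref{eq:main2}.

\emph{Achievability.} Put $K=\min\{L,\lfloor\sqrt P\rfloor\}$ and
$n=\lfloor L/K\rfloor$, so that $1/(2K)\le n/L\le1/K$. Use i.i.d.\
inputs with $Q_m=L|X_m|^2$ uniform on $[P/2,P]$ and with an independent
uniform phase. By the chain rule and independence, $I(X_1^M;\Yv_1^M)$
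is at least
\begin{equation}\label{eq:inner}
\sum_{m=2}^M\Big[I(Q_m;\Yv_m)+I(\angle X_m;\Yv_1^M,X_{m-1},Q_m)\Big].
\end{equation}
An estimate with mean-square error $\varepsilon$ bounds the
corresponding conditional entropy by $\frac12\log(2\pi e\varepsilon)$.
It is therefore enough to estimate $Q_m$ with mean-square error $O(P)$,
and $\angle X_m$ with mean-square error $O(1/K)$ modulo $2\pi$, from the
variables shown in \eqref{eq:inner}. Each summand is then at least
$\frac12\log P+\frac12\log K-O(1)$.

For the amplitude, split the first $nK$ samples of symbol $m$ into $K$
consecutive groups of size $n$. Let $\bar Y_i$ and $F_i$ be the averages
of $Y_k$ and of $e^{j\Theta_k}$ over group $i$, and let
$T=\sum_i n|\bar Y_i|^2$. The variables
\[
|F_i|^2=\frac1{n^2}\sum_{k,l\in\text{group }i}\cos(\Theta_k-\Theta_l)
\]
are i.i.d., since they involve disjoint sets of increments. Each
$\Theta_k-\Theta_l$ here is a centered Gaussian of variance at most
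$\sigma^2/K$. Hence $\E|F_i|^2\ge e^{-\sigma^2/2}$. Also, by
$1-\cos x\le x^2/2$ and Jensen's inequality,
\[
\Var|F_i|^2\le\E(1-|F_i|^2)^2\le\frac{3\sigma^4}{4K^2}.
\]
Given $X_m$ and the phase noise, the $n|\bar Y_i|^2$ are independent
with means $2+\lambda_i$ and variances $4+4\lambda_i$, where
$\lambda_i=n|X_m|^2|F_i|^2$ and $n|X_m|^2\le P/K$. Consequently
\begin{align*}
\E[T|X_m]&=2K+\gamma Q_m,\\
\Var[T|X_m]&\le4K+4P+\frac{P^2}K\Var|F_1|^2,
\end{align*}
with $\gamma=(nK/L)\E|F_1|^2\ge e^{-\sigma^2/2}/2$. The last term of the
variance bound vanishes if $n=1$. If $n>1$, then
$K=\lfloor\sqrt P\rfloor$ and that term is $O(\sqrt P)$. So
$(T-2K)/\gamma$ estimates $Q_m$ with mean-square error $O(P)$.

For the phase, let $\theta=\Theta_{(m-1)L}$ and $U_+=\bar Y_1/|X_m|$.
Let $U_-$ be the average of the last $n$ samples of symbol $m-1$,
divided by $X_{m-1}$. Both $\E|U_--e^{j\theta}|^2$ and
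$\E|U_+-e^{j(\theta+\angle X_m)}|^2$ are at most
\[
\frac{\sigma^2n}L+\frac{4L}{nP}\le\frac{\sigma^2+8}K,
\]
where the two terms account for the phase drift and the additive noise.
The angle between $z\ne0$ and a unit complex number $w$ is at most
$\pi|z-w|$. Hence $\angle U_+-\angle U_-$ estimates $\angle X_m$ with
mean-square error $O(1/K)$ modulo $2\pi$.
\end{IEEEproof}

\subsubsection*{Discussion}
The proof of Th.~\ref{th:main} also gives the limit on phase modulation
found in~\cite{BR17}. If we condition on $R$ in Steps 2 and 3, then
$\sqrt LR\,\uv$ is known and can be subtracted, and \eqref{eq:energy}
bounds all the remaining power. Thus
\[
I(\Phi;\Yv|R)\le\min_{0<t\le\pi}\Big(\log\frac\pi t+\frac{Jt^2}6\Big)
\le\log\big(2\pi\sqrt{\bar J}\,\big).
\]
For fixed $\sigma^2$, this has pre-log at most $1/4$ whatever the value
of $L$.

Informally, $A+B_1+\dots+B_\ell$ is a phase reference offered to the
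receiver. It starts with an error $V$ and then relaxes to the true
phase. Suppose that the relaxation takes a fraction $\tau$ of the
symbol time. The increments of the reference then reveal $V$ with a
power gain of order $1/(\sigma^2\tau)$, and its mismatch with the
received signal reveals $V$ with a gain of order $P\tau$. The two gains
balance at $\sqrt P/\sigma$. A phase offset of order $P^{-1/4}$ thus
leaks only a bounded amount of information, however fast the receiver
samples.

\section{Conclusion}
\label{sec:concl}

A dithered phase reference reduces the converse for the OWPN channel to
a power calculation for parallel Gaussian channels. This proves the
Barletta--Rini bound for $J\ge1/36$, and for all parameters once $J$ is
replaced by $\max\{J,1/36\}$. The floor cannot be lowered below
$1/(8\pi^2)$, and we have not determined its best value. For fixed phase
noise variance, the floor has no effect on the degrees of freedom.

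\end{document}
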